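\documentclass[12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\step}[1]{\bigskip\noindent\textbf{#1}\par\nopagebreak}

\newcommand{\E}{{\rm\bf E}}
\newcommand{\prob}{{\rm\bf P}}
\newcommand{\dN}{{\mathbb N}}
\newcommand{\dR}{{\mathbb R}}
\newcommand{\calA}{{\cal A}}
\newcommand{\calK}{{\cal K}}
\newcommand{\calP}{{\cal P}}
\newcommand{\calQ}{{\cal Q}}
\newcommand{\SV}{{\rm SV}}
\newcommand{\conv}{{\rm conv}}
\newcommand{\ep}{\varepsilon}

\title{Subgame Perfection in Quitting Games\\ with a Public Signal of Unknown Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

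\begin{document}
\maketitle

\begin{abstract}
A multiplayer quitting game may have no subgame-perfect $\ep$-equilibrium, but it has one if the players observe a sequence of coin tosses whose law they know. We ask how well they must know this law.

Suppose that each public signal is drawn by one of finitely many dice, selected in an unknown way that may depend on past signals. We prove that every quitting game has, for every $\ep>0$, a single strategy profile that is a subgame-perfect $\ep$-equilibrium under all these laws, if and only if nearly fair coins can be extracted from the signals. This is a condition on the linear spans of the dice, and one ten-player game detects every failure of it.

In particular, if each coin toss may have a history-dependent bias of order $\delta$, then every such profile in this game leaves a gain of order at least $\delta$, although the filtration is conditionally atomless under each admissible law. In every fixed quitting game the gain can be held to $O(\delta\log(1/\delta))$.

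The negative result rests on two facts: a player who is indifferent under all nearby laws is indifferent along almost every sequence of signals, and the ten-player game has no equilibrium with this property.
\end{abstract}

\noindent\textbf{Keywords:} Quitting games, subgame perfection, sunspot equilibrium, Santha--Vazirani sources.

\medskip
\noindent\textbf{MSC2020 Classification:} Primary: 91A55, 91A15. Secondary: 60G40, 68Q87.

\section{Introduction}

A quitting game is a stopping game in which the payoff depends only on the set of players who stop first. The players can learn nothing from each other's actions, so any coordination between them has to come from what they observe outside the game.

Quitting games were introduced by Solan and Vieille \cite{SV01}, following an example of Flesch, Thuijsman, and Vrieze \cite{FTV97}. Solan and Solan \cite{SS20} proved that $\ep$-equilibria exist when there is a public randomization device. Simon, Solan, and Tomkowicz \cite{SST26} showed that a conditionally atomless filtration can play the role of this device, even in general stopping games. Their players wait until the filtration has produced an event with approximately the required probability. For Nash $\ep$-equilibria of quitting games the device is now known to be unnecessary, by results of Otte and of Moustakas (see \cite[Section~1 and Appendix~B]{Cardozo26}, and \cite{Yin26} for a generalization). For subgame perfection it is necessary. Cardozo \cite{Cardozo26} proved that subgame-perfect $\ep$-equilibria exist when there are at most four players, and constructed a five-player game that has none for small $\ep$.

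The events used in \cite{SST26} are chosen with knowledge of the underlying law. A filtration that occurs naturally rarely comes with such knowledge. This raises the following question. Suppose that the players know only a set of possible laws, each of which makes the filtration conditionally atomless. Is there one strategy profile that is a subgame-perfect $\ep$-equilibrium under all of them?

We answer this question for sources in which each signal is drawn by one of finitely many dice, and the choice of the die may depend on the past. The answer is positive for all quitting games exactly when the source can simulate lotteries with arbitrary precision. Thus, for these sources, no equilibrium construction can make do with weaker randomness than the construction of \cite{SS20,SST26} uses.

The basic example is the source of Santha and Vazirani \cite{SaVa86}, in which the conditional probability of heads is only known to lie in $[\frac{1-\delta}2,\frac{1+\delta}2]$. We construct a ten-player game in which, for every $\delta$, every profile allows some player to gain more than $c\delta$ in some subgame under some such law. This strengthens the nonexistence result of \cite{Cardozo26}, at the price of more players: it survives a public signal that carries almost a full bit of entropy at every stage. The bound $c\delta$ is optimal up to a logarithmic factor.

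The result should be compared with what is known in computer science. A Santha--Vazirani source yields no nearly fair coin \cite{SaVa86}. It nevertheless suffices for randomized algorithms \cite{VV85}, while it does not suffice for many cryptographic tasks \cite{DOPS04}. Our theorem places subgame perfection with the latter, and has the form of the result of Bosley and Dodis \cite{BD07} that encryption requires extractable randomness. Sources given by dice were introduced in \cite{BEG17}, and the extractable ones were characterized in \cite{BBEG18}. Asking a profile to be an equilibrium under every law in a set is in the spirit of belief-free equilibrium \cite{HL09}.

The existence half of our proof is an error analysis of the construction of \cite{SS20}. The main work is the nonexistence half. There we use the reweighting argument of \cite{RVW04}, the absorption paths of \cite{AKRS24}, and an idea from Cardozo's example, namely a player who benefits from every single stopping and is harmed by one joint stopping.

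Section~\ref{sec:model} contains the model and the results, and Section~\ref{sec:prelim} the tools. Existence is proved in Section~\ref{sec:exist}. Nonexistence is proved in Section~\ref{sec:nonexist}, up to a deterministic proposition that is established in Section~\ref{sec:paths}. Section~\ref{sec:main} derives the characterization, and Section~\ref{sec:discussion} lists open problems.

\section{The Model and the Main Results}
\label{sec:model}

\subsection{Quitting games with public signals}

\begin{definition}[Quitting game]
A \emph{quitting game} $\calQ$ consists of a finite set $I$ of players, a payoff vector $X_J\in\dR^I$ for every nonempty $J\subseteq I$, and a final payoff $\chi\in\dR^I$.
\end{definition}

Let $\Sigma$ be a finite set of signals. At each stage $t\in\dN=\{0,1,\dots\}$ all players observe a signal $\omega_t\in\Sigma$, and then decide simultaneously whether to stop. The game ends at the first stage in which the set $J$ of stopping players is nonempty, and the payoff is $X_J$. If nobody ever stops, the payoff is $\chi$. The signals do not affect the payoffs.

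A \emph{history} is a finite sequence of signals. We identify it with the corresponding cylinder in $\Sigma^\dN$. A \emph{law} is a probability measure on $\Sigma^\dN$.

\subsection{Strategies, payoffs, and equilibria}

A \emph{strategy} $x^i$ of player $i$ assigns to every nonempty history $(\omega_0,\dots,\omega_t)$ a probability $x^i_t$ of stopping at stage $t$. Players randomize independently. For $p\in[0,1]^I$ set
\[
q(p):=1-\prod_{j\in I}(1-p^j),\qquad
X(p):=\sum_{J\ne\varnothing}X_J\prod_{j\in J}p^j\prod_{j\notin J}(1-p^j).
\]
Given the whole sequence of signals, the expected payoff under the profile $x$ from stage $t$ on is
\[
g_t(x):=\sum_{s\ge t}X(x_s)\prod_{t\le u<s}\bigl(1-q(x_u)\bigr)+\chi\prod_{u\ge t}\bigl(1-q(x_u)\bigr).
\]

\begin{definition}[Subgame-perfect $\ep$-equilibrium]
A profile $x$ is a \emph{subgame-perfect $\ep$-equilibrium under the law} $\prob$ if
\[
\E_\prob\bigl[g^i_t(\widetilde x^i,x^{-i})-g^i_t(x)\bigm| h\bigr]\le\ep
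\]
for every history $h=(\omega_0,\dots,\omega_t)$ with $\prob(h)>0$, every player $i$, and every strategy $\widetilde x^i$.
\end{definition}

\subsection{Sources}

\begin{definition}[Source, robust equilibrium]
A \emph{source} is a nonempty set $\calP$ of laws. A profile is a \emph{$\calP$-robust $\ep$-equilibrium} if it is a subgame-perfect $\ep$-equilibrium under every $\prob\in\calP$.
\end{definition}

The next definition asks for the conclusion of the lottery lemma of \cite{SST26} to hold uniformly over the source.

\begin{definition}[Simulating lotteries]
A source $\calP$ \emph{simulates lotteries} if for every history $h$, every distribution $\pi$ on a finite set, and every $\zeta>0$, there is a function of finitely many signals that follow $h$ whose distribution given $h$ is within $\ell_1$-distance $\zeta$ of $\pi$, under every $\prob\in\calP$ with $\prob(h)>0$.
\end{definition}

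\begin{definition}[Dice]
A \emph{die} is a distribution on $\Sigma$. For a nonempty finite set $D$ of dice, $\calP(D)$ is the set of laws under which, after every history of positive probability, the distribution of the next signal lies in $\conv(D)$. A nonempty set of dice is \emph{spanning} if its linear span is $\dR^{\Sigma'}$, where $\Sigma'$ is the union of the supports of its elements.
\end{definition}

\begin{example}
Let $\Sigma=\{0,1\}$ and $\delta\in(0,1)$. The two dice that give the signal $1$ probabilities $\frac{1\pm\delta}2$ form a spanning set. The source they define is the Santha--Vazirani source, denoted $\SV(\delta)$. No law in $\SV(\delta)$ has an atom.

The smaller source that consists of the product measures in $\SV(\delta)$ simulates lotteries, because the parity of a long block is nearly fair. When $|\Sigma|=3$, a set of two dice with full support has no spanning subset.
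\end{example}

\begin{definition}[Tilt]
Let $\delta\in(0,1)$. A \emph{$\delta$-tilt} of a law $\prob$ is a law whose density with respect to $\prob$ is proportional to a function with values in $[1-\delta,1+\delta]$.
\end{definition}

Every $\delta$-tilt of the uniform law on $\{0,1\}^\dN$ belongs to $\SV(\delta)$.

\subsection{Main Results}

\begin{theorem}[Characterization]
\label{thm:main}
There is a ten-player quitting game $\calQ^*$ such that, for every finite set $\Sigma$ and every nonempty finite set $D$ of dice, the following are equivalent.
\begin{enumerate}[(i)]
\item Every quitting game has a $\calP(D)$-robust $\ep$-equilibrium for every $\ep>0$.
\item The game $\calQ^*$ has a $\calP(D)$-robust $\ep$-equilibrium for every $\ep>0$.
\item No nonempty subset of $D$ is spanning.
\item $\calP(D)$ simulates lotteries.
\end{enumerate}
\end{theorem}

When all dice have full support, (iii) says that $D$ does not span $\dR^\Sigma$. The equivalence of (iii) and (iv) is due to \cite{BBEG18}. Theorem~\ref{thm:main} follows from the next two results, which also cover sources that are not given by dice.

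\begin{theorem}[Existence]
\label{thm:exist}
Let $\calQ$ be a quitting game.
\begin{enumerate}[(a)]
\item If $\calP$ simulates lotteries, then $\calQ$ has a $\calP$-robust $\ep$-equilibrium for every $\ep>0$.
\item There is a constant $C$, depending on $\calQ$, such that $\calQ$ has an $\SV(\delta)$-robust $C\delta\log(1/\delta)$-equilibrium for every $\delta\in(0,\frac12]$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Nonexistence]
\label{thm:nonexist}
There are a ten-player quitting game $\calQ^*$ and $c>0$ with the following property. For every finite set $\Sigma$, every law $\prob$, and every $\delta\in(0,1)$, no profile is a subgame-perfect $c\delta$-equilibrium of $\calQ^*$ under all $\delta$-tilts of $\prob$. In particular, $\calQ^*$ has no $\SV(\delta)$-robust $c\delta$-equilibrium.
\end{theorem}

\subsection{Sketch of the Proof of Theorem~\ref{thm:nonexist}}

\paragraph{Indifference along every sequence of signals.}
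A player who stops with positive probability can raise or lower this probability so that the two gains, as functions of the signals, are $f$ and $-f$. In a robust equilibrium $f$ has almost zero mean under every tilt, and so $f$ itself is almost zero. Thus, once a player has been active, later signals no longer affect her payoff.

\paragraph{Bounding the stopping probabilities.}
The game has five main players. Each of them faces a bettor, who profits from stopping when that player stops with probability above $\theta$. This keeps the stopping probabilities of the main players essentially below $\theta$, and a main player who strictly prefers to stop does so with probability about $\theta$. As $\theta\to0$, the play is described by a piecewise linear system.

\paragraph{A cycle that destroys itself.}
Four of the main players take turns in stopping, as in \cite{FTV97}. Two of them harm each other, so their turn is a preemption race, which attracts their bettors. A race is very costly for the fifth main player, who responds by stopping herself. Her stopping benefits the other four and breaks the cycle. The only remaining possibility is that she stops alone, and then she prefers never to stop.

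\section{Preliminaries}
\label{sec:prelim}

\subsection{Dice and lotteries}

The first lemma is due to \cite{BBEG18}, who build on the martingale extractor of \cite{BEG17}. We include a proof.

\begin{lemma}
\label{lem:extract}
If no nonempty subset of $D$ is spanning, then $\calP(D)$ simulates lotteries.
\end{lemma}

\begin{proof}
Set $D_1:=D$. If $D_\ell\neq\varnothing$, it is not spanning, so there is $\psi_\ell:\Sigma\to[-1,1]$ that has mean zero under each die in $D_\ell$ and does not vanish on the union of their supports. Let $D_{\ell+1}\subsetneq D_\ell$ consist of the dice on whose support $\psi_\ell$ vanishes. For small $\kappa>0$ set $\psi:=\sum_\ell\kappa^{3^\ell}\psi_\ell$.

Under a die in $D_\ell\setminus D_{\ell+1}$, the mean of $\psi$ is $O(\kappa^{3\cdot3^\ell})$, and its second moment is at least a positive constant times $\kappa^{2\cdot3^\ell}$. Hence, for small $\kappa$, we have $|\psi|\le\kappa\le\frac14$, and there is $b>0$ such that
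\[
|\E_d\psi|\le\kappa\,\E_d\psi^2,\qquad \E_d\psi^2\ge b,\qquad\forall d\in\conv(D).
\]

Start a random walk at $\lambda\in(0,1)$, add $\psi(\omega_t)$ at each stage, and halt when the walk leaves $(0,1)$. In each step the square of the walk grows in expectation by at least $\frac12\E_d\psi^2$. The expected sum of the squared steps is therefore at most $4$. It follows that the expected duration is at most $4/b$, and that the expected final position is within $4\kappa$ of $\lambda$. So the walk exits upward with probability within $5\kappa$ of $\lambda$, under every law in $\calP(D)$. Truncating the walk after sufficiently many steps simulates a binary lottery, and every finite lottery is a composition of binary ones.
\end{proof}

The second lemma is the observation of \cite{RVW04}, stated for dice.

\begin{lemma}
\label{lem:tilt}
If some nonempty subset of $D$ is spanning, then there are a law $\prob$ and $\delta>0$ such that $\calP(D)$ contains all $\delta$-tilts of $\prob$.
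\end{lemma}

\begin{proof}
Let $D'\subseteq D$ be spanning, let $\Sigma'$ be the union of its supports, and let $d$ be the average of its elements. The affine hull of $D'$ contains all distributions on $\Sigma'$, so $\conv(D')$ contains all such distributions that are sufficiently close to $d$. Let $\prob:=d^{\otimes\dN}$. Under a $\delta$-tilt of $\prob$, the conditional probability of each signal differs from its probability under $d$ by a factor of at most $\frac{1+\delta}{1-\delta}$. Hence every sufficiently small $\delta$ will do.
\end{proof}

\subsection{Linear complementarity problems}
\label{sec:lcp}

Here and in Section~\ref{sec:exist} we translate and rescale the payoffs so that $X^i_{\{i\}}=0$ for every $i$ and all payoffs lie in $[-1,1]$. Write $R_j:=X_{\{j\}}$, and let $\|\cdot\|$ be the maximum norm.

Following \cite{SST26}, call player $i$ a \emph{free-rider} if $\chi^i>0$ and $R_j^i>0$ for every $j\ne i$, and a \emph{supporter} otherwise. Let $N$ be the set of supporters, and let $K:=\conv\{R_j: j\in N\}$. For $y\in K$, a \emph{solution for $y$} is a pair $(w,z)$, where $z$ is a distribution on $N\cup\{*\}$ and
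\begin{equation}
\label{eq:lcp}
w=z_*y+\sum_{j\in N}z_jR_j\ \ge\ 0,\qquad z_jw^j=0\quad\forall j\in N.
\end{equation}

A profile is \emph{stationary} if its stopping probabilities are constant. A stationary $\ep$-equilibrium is a $\calP$-robust $\ep$-equilibrium for every source $\calP$. The next lemma is a version of the dichotomy of \cite{SS20}.

\begin{lemma}
\label{lem:dichotomy}
Suppose that for some $\ep>0$ there is no stationary $\ep$-equilibrium. Then $N\neq\varnothing$, each $R_j$ with $j\in N$ has a negative coordinate, and every $y\in K$ has a solution.
\end{lemma}

\begin{proof}
Against stationary opponents, either stopping at once or never stopping is a best reply. If $N=\varnothing$, it is an equilibrium for nobody to stop. Suppose that $j\in N$ and $R_j\ge0$. Let $j$ stop with probability $\lambda$, and, if $\chi^j>0$, let a player $k\ne j$ with $R^j_k\le0$ stop with probability $\lambda^2$. This is a stationary $O(\lambda)$-equilibrium. The first two claims follow.

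Let $y\in K$. Modify the game so that, after each stage in which nobody stops, it ends with probability $\lambda$ and payoff $y$. The modified game has a stationary equilibrium $p_\lambda$ \cite{Fink64}. Along a sequence $\lambda\to0$, let $p_\lambda\to p$ and $(\lambda,p_\lambda)/(\lambda+\sum_jp^j_\lambda)\to(z_*,(z_j)_{j\in I})$.

Note that if $k$ is a free-rider and $p^{-k}=0$, then the equilibrium payoff of $k$ has a positive lower limit. Indeed, every limit of her payoff from never stopping is an average of the positive numbers $y^k$ and $R^k_j$, $j\ne k$.

If $p$ has two positive coordinates, then by continuity it is an equilibrium of the original game. Suppose that only $p^j$ is positive. Then the payoff of $j$ tends to $0$, so $j\in N$, and by continuity the other players use best replies at $p$. Adding, if $\chi^j>0$, a small stopping probability for a player $k\ne j$ with $R^j_k\le0$ gives stationary $\ep$-equilibria for every $\ep>0$. Therefore $p=0$.

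The equilibrium payoffs now tend to $w=z_*y+\sum_{j\in I}z_jR_j$, and each player's payoff from stopping tends to $0$. Hence $w\ge0$, and $w^j=0$ whenever $z_j>0$. For a free-rider $k$ we have $w^k>0$, so $z_k=0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:exist}}
\label{sec:exist}

We may assume that the conclusions of Lemma~\ref{lem:dichotomy} hold. Choose $a\in(0,1]$ such that each $R_j$, $j\in N$, has a coordinate at most $-a$. Fix $\beta\in(0,1)$.

\step{Step 1: A sequence of continuation payoffs.}

Let $B$ be the compact set of all $w\in K$ such that $w\ge0$ and $w^j=0$ for some $j\in N$. If $(w,z)$ is a solution for $y$ and $z_*<1$, then $w\in B$. Taking $y=R_j$ shows that $B\neq\varnothing$.

For $w'\in B$, call $w$ a \emph{predecessor} of $w'$ if there is $j\in N$ with $w'^j=0$ and a solution $(w,z)$ for $y=(1-\beta)w'+\beta R_j$. Predecessors exist. They lie in $B$ even when $z_*=1$, because $y^j=0$. The predecessor relation is closed and has chains of every finite length. By compactness, there is a sequence $(w_k)_{k\in\dN}$ in $B$ in which each $w_k$ is a predecessor of $w_{k+1}$.

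\step{Step 2: Definition of the profile.}

The play consists of rounds, each of which has a state $k\in\dN$. The first state is $0$. Consider a round with state $k$, and let $j,y,z$ be the data that relate $w_k$ to $w_{k+1}$. The players wait for finitely many signals, and use them to simulate the lottery
\[
\pi_*:=\frac{\beta z_*}{1-z_*+\beta z_*},\qquad \pi_i:=\frac{z_i}{1-z_*+\beta z_*}\quad(i\in N).
\]
In the last stage of the round, when the outcome $o$ is known, one \emph{designated} player stops with probability $\beta$. Nobody else stops during the round.
\begin{itemize}
\item If $o=i\in N$, then $i$ is designated and the next state is $k$.
\item If $o=*$, then $j$ is designated and the next state is $k+1$.
\end{itemize}
Denote the designated player by $d$ and the next state by $k'$, and set $V(o):=(1-\beta)w_{k'}+\beta R_d$. Then $w_{k'}^d=V^d(o)=0$, and all coordinates of $V(o)$ are at least $-\beta$. By \eqref{eq:lcp},
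\begin{equation}
\label{eq:round}
\sum_o\pi_oV(o)=w_k,\qquad \sum_o\pi_o\|V(o)-w_k\|\le4\beta.
\end{equation}
For the inequality, note that $\|V(i)-w_k\|\le2\beta$ for $i\in N$, that $\|V(*)-w_k\|\le2(1-z_*)$, and that $\pi_*(1-z_*)\le\beta$.

Suppose that, for some $\zeta\le a/2$, the simulated outcome satisfies
\begin{equation}
\label{eq:accuracy}
\bigl\|\E_\prob[V(o)\mid h]-w_k\bigr\|\le\zeta\beta
\end{equation}
for every $\prob\in\calP$ and every history $h$ of positive probability after which a round with state $k$ begins. We will show that the profile is a $\calP$-robust $(2\beta+14\zeta/a)$-equilibrium. Fix $\prob\in\calP$ and a player $i$.

\step{Step 3: The expected number of rounds.}

Start at the beginning of a round, and suppose that $i$ never stops. The expected number of rounds played in which another player is designated is at most $1/\beta$.

If $i\in N$, choose $\ell$ with $R^\ell_i\le-a$. We have $w_{k'}=V(o)+\beta(w_{k'}-R_d)$. Hence $w^\ell_{k'}\ge V^\ell(o)+\beta a$ if $d=i$, and $w^\ell_{k'}\ge V^\ell(o)-\beta$ otherwise. The increments $w^\ell_{k'}-w^\ell_k$ over consecutive rounds add up to at most $1$. By \eqref{eq:accuracy}, the expected number $T$ of rounds played, among the first $n$, in which $i$ is designated satisfies
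\[
(a-\zeta)\beta T-(1+\zeta)\le1 .
\]
Letting $n\to\infty$, the expected number of rounds played is at most $7/(a\beta)$. The same bound holds for every strategy of $i$, since stopping can only shorten the play.

\step{Step 4: Bounding the gain from deviations.}

At the end of a round, credit player $i$ with her terminal payoff if the game has ended, and with $w^i_{k'}$ otherwise. If she does not stop during the round, or if she follows the profile, her expected credit given $o$ is $V^i(o)$. If she stops during the round, it is at most $\beta\le V^i(o)+2\beta$, and this can happen only once.

By \eqref{eq:accuracy} and Step~3, after any history $h$ inside a round, her payoff under the profile is within $7\zeta/a$ of $\E_\prob[V^i(o)\mid h]$. Under any deviation it is at most $\E_\prob[V^i(o)\mid h]+2\beta+7\zeta/a$. This proves the claim.

\step{Step 5: Conclusion of the proof.}

For (a), take $\zeta=\beta$ small and simulate each lottery with $\ell_1$-error $\beta^2$.

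For (b) we may assume that $\delta$ is small. Take $\beta:=\delta$ and $L:=\lceil2\log_2(1/\delta)\rceil$. Divide $\{0,1\}^L$ among the outcomes so that the share of each $o$ is within $2^{-L}$ of $\pi_o$. Under a law in $\SV(\delta)$, each block of length $L$ has conditional probability between $(\frac{1-\delta}2)^L$ and $(\frac{1+\delta}2)^L$. Since $L\delta\le1$, the probability of $o$ is within $2L\delta\pi_o+3\delta^2$ of $\pi_o$. By \eqref{eq:round}, condition \eqref{eq:accuracy} holds with $\zeta=8L\delta+6(|I|+1)\delta$. \rule{0.5em}{0.5em}

\section{Proof of Theorem~\ref{thm:nonexist}}
\label{sec:nonexist}

\subsection{The game}

The players are the \emph{main players} $M=\{0,1,2,3,4\}$ and their \emph{bettors} $0',\dots,4'$. The game has two parameters. The parameter $\eta\in(0,1]$ is fixed in Proposition~\ref{prop:paths} below, and $\theta\in(0,\frac1{100}]$ is chosen afterwards.

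Given the set $J$ of stopping players, let $e_j=1$ if $j\in J$, and $e_j=0$ otherwise. The payoff of the bettor $i'$ is
\[
X^{i'}_J=b_i:=e_{i'}\Bigl(\frac{e_i}{\theta}-1\Bigr),
\]
and the payoffs of the main players are
\begin{align*}
X^0_J&=\eta\sum_{j\in I\setminus\{0\}}e_j-\frac{e_1e_{1'}}{\theta}-b_0,\\
X^1_J&=2e_0-3e_2+4e_3-e_4-b_1,\\
X^2_J&=2e_0-3e_1+4e_3-e_4-b_2,\\
X^3_J&=e_0-e_1-e_2+2e_4-b_3,\\
X^4_J&=2e_0+3e_1+3e_2-e_3-b_4.
\end{align*}
The final payoff is $1$ for player $0$, it is $-1$ for the other main players, and it is $0$ for the bettors. The formulas are multilinear and vanish when $J=\varnothing$, so $X(p)$ is obtained by substituting $p^j$ for $e_j$.

\subsection{Admissible paths}

As in \cite{AKRS24}, we measure time by probability. Our parameter $\sigma\in[0,1]$ is the probability that the game has not yet ended, so \emph{larger values of $\sigma$ correspond to earlier stages}. The number $m_j(\sigma)$ represents the probability that player $j$ stops in the part of the play that remains at $\sigma$.

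Let $\calK$ be the set of all tuples $m=((m_j)_{j\in I},\bar m)$ of nondecreasing $1$-Lipschitz functions on $[0,1]$ that vanish at $0$. It is compact in the supremum norm. Denote the derivatives by $z_j$ and $\bar z$, and define
\begin{equation}
\label{eq:xi}
\begin{gathered}
\xi_0:=\eta\sum_{j\in I\setminus\{0\}}m_j-m_{1'},\\
\begin{aligned}
\xi_1&:=2m_0-3m_2+4m_3-m_4,&\quad \xi_3&:=m_0-m_1-m_2+2m_4,\\
\xi_2&:=2m_0-3m_1+4m_3-m_4,& \xi_4&:=2m_0+3m_1+3m_2-m_3.
\end{aligned}
\end{gathered}
\end{equation}
The continuation payoff of $i\in M$ at $\sigma$ will be $\xi_i(\sigma)/\sigma$. Call $i\in M$ \emph{recurrent} if $m_i(\sigma)>0$ for every $\sigma>0$. Statements about derivatives are meant for almost every $\sigma$.

\begin{definition}[Admissible path]
A path $m\in\calK$ is \emph{admissible} if the following hold.
\begin{itemize}
\item[A1)] $\sum_{j\in I}z_j=1$ and $\max_{i\in M}z_i\le\bar z\le\sum_{i\in M}z_i$.
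\item[A2)] $\xi_iz_i+\sigma z_{i'}=0$ for every $i\in M$.
\item[A3)] $m_1=m_2$.
\item[A4)] If $i\in M$ is recurrent, then in some neighborhood of $0$ we have $z_i=\bar z$ wherever $\xi_i<0$.
\item[A5)] If $i\in M$ is not recurrent, then $\limsup_{\sigma\to0}\xi_i(\sigma)/\sigma\ge0$.
\end{itemize}
\end{definition}

\begin{proposition}
\label{prop:paths}
There is $\eta\in(0,1]$ such that every admissible path satisfies $m_0(\sigma)=\sigma$ and $m_j(\sigma)=0$ for all $j\neq0$ and all $\sigma$.
\end{proposition}

The proof is given in Section~\ref{sec:paths}. From now on $\eta$ is this number.

\subsection{From robust equilibria to admissible paths}

Let $\ep:=\delta\theta^3$, and suppose that $x$ is a subgame-perfect $\ep$-equilibrium under all $\delta$-tilts of $\prob$, and in particular under $\prob$. We will reach a contradiction for every sufficiently small $\theta$, uniformly in $\Sigma,\prob,\delta$, and $x$. The theorem then holds with $c=\theta^3$.

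We consider only histories of positive $\prob$-probability. Expectations are taken under $\prob$, and the constants in $O(\cdot)$ are absolute.

At a history $h$, let $p$ be the vector of stopping probabilities. Let $U^j$ be the expected payoff of player $j$, let $Q^j:=X^j(1,p^{-j})$ be her payoff from stopping, and let $W^j$ be her expected payoff from waiting one stage and then following $x^j$. Then $U^j=p^jQ^j+(1-p^j)W^j$, and
\begin{equation}
\label{eq:oneshot}
(1-p^j)(Q^j-W^j)\le\ep,\qquad p^j(W^j-Q^j)\le\ep .
\end{equation}
When we study the subgame that starts at a given history, we number its stages from $0$, condition all expectations on that history, and write $p_t:=x_t$, $g_t:=g_t(x)$, and $S_t:=\prod_{u<t}(1-q(p_u))$.

\step{Step 1: At every history, $p^i\le\theta+4\ep$ for every $i\in M$.}

Consider first $i\in\{1,2,3,4\}$. Never stopping gives her at least $-4$. Hence, at every history,
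\begin{equation}
\label{eq:bounds}
W^i\ge-5,\qquad Q^i\le9-p^{i'}(1/\theta-1).
\end{equation}
Let $\kappa$ be the supremum of $Q^{i'}=p^i/\theta-1$ over all histories, and suppose that $\kappa>4\ep/\theta$. The bettor receives $0$ unless she stops, so $U^{i'}\le\kappa$ everywhere. Choose a history at which $Q^{i'}\ge(1-\theta/2)\kappa$. There $p^i>\theta$, so $W^{i'}\le(1-\theta)\kappa$ and $Q^{i'}-W^{i'}>2\ep$. By \eqref{eq:oneshot}, $p^{i'}>\frac12$. By \eqref{eq:bounds}, $W^i-Q^i\ge1$, and hence $p^i\le\ep<\theta$, a contradiction.

In particular, $p^1\le2\theta$ everywhere, so never stopping gives player $0$ at least $-2$. Thus \eqref{eq:bounds} holds for $i=0$ as well, and the same argument applies to her.

\step{Step 2: The bettors.}

In any subgame, set
\[
Z:=\sum_{i\in M}\sum_{t\in\dN}S_t\,p^{i'}_t\,\bigl|p^i_t/\theta-1\bigr|.
\]
The payoff of $i'$ is $\E\sum_tS_tp^{i'}_t(p^i_t/\theta-1)$, and it is at least $-\ep$. By Step~1, the positive terms of this series add up to at most $4\ep/\theta$. Hence
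\begin{equation}
\label{eq:Z}
\E Z=O(\theta^2).
\end{equation}

If $p^i\le\theta/2$ at some history, then the term $t=0$ in \eqref{eq:Z} gives $p^{i'}=O(\theta^2)$. If $p^i>\theta/2$, then $W^i-Q^i\le1$ by \eqref{eq:oneshot}, and \eqref{eq:bounds} gives $p^{i'}=O(\theta)$. So at every history
\begin{equation}
\label{eq:small}
q(p)=O(\theta),\qquad \|X(p)\|=O(q(p)),\qquad Q^i=-p^{i'}/\theta+O(\theta)\quad\forall i\in M.
\end{equation}

In every subgame, $S_t\to0$ almost surely. Otherwise, by martingale convergence, there would be histories after which the probability that the game ever ends is arbitrarily small. At such histories $U^3$ is close to $-1$ and $Q^3$ is close to $0$, which is impossible.

\step{Step 3: Indifference along the sequence of signals.}

This is the only step that uses tilts. Fix a subgame, $i\in M$, and $\sigma\in(0,1)$, and let
\[
f:=\frac12\sum_{\{t\,:\,S_t>\sigma\}}S_t^2\,p^i_t\,(Q^i_t-g^i_t).
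\]
We claim that
\begin{equation}
\label{eq:f}
\E|f|\le3\theta^3 .
\end{equation}

Set $a_t:=\frac12S_t\mathbf 1_{\{S_t>\sigma\}}$. For each choice of sign, define
\[
\rho_t:=1\mp\sum_{u<t}a_up^i_u,\qquad \widetilde p^{\,i}_t:=p^i_t\pm\frac{a_tp^i_t(1-p^i_t)}{\rho_t}.
\]
Since $\sum_uS_up^i_u\le1$, we have $\rho_t\in[\frac12,\frac32]$ and $\widetilde p^{\,i}_t\in[0,2p^i_t]$. So $\widetilde p^{\,i}$ is a strategy. Moreover, $(1-\widetilde p^{\,i}_t)/(1-p^i_t)=\rho_{t+1}/\rho_t$, so under this deviation stage $t$ is reached with probability $\rho_tS_t$.

Fix the sequence of signals. At stage $t$, the advantage of stopping over waiting and then following $x^i$ is $(Q^i_t-g^i_t)/(1-p^i_t)$. Changing the strategy one stage at a time, we find that the gain from the deviation is
\[
\sum_t\rho_tS_t\,(\widetilde p^{\,i}_t-p^i_t)\,\frac{Q^i_t-g^i_t}{1-p^i_t}=\pm f .
\]
The deviation with gain $-f$ shows that $\E f\ge-\ep$. Now take the tilt whose density is proportional to $1+\delta\,{\rm sign}(f)$ in the subgame and to $1$ outside it. Under this tilt, the deviation with gain $f$ shows that $\E f+\delta\,\E|f|\le2\ep$. Hence $\E|f|\le3\ep/\delta$, which is \eqref{eq:f}.

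\step{Step 4: Passing to the limit.}

Associate with each subgame a random path $m\in\calK$ by setting
\[
z_j(\sigma):=\frac{p^j_t}{q(p_t)},\qquad \bar z(\sigma):=\frac{\bar p_t}{q(p_t)},\qquad\text{for }S_{t+1}<\sigma\le S_t,
\]
where $\bar p_t:=\max_{i\in M}p^i_t$. Then $m_j(S_t)=\sum_{u\ge t}S_up^j_u$. Comparing the payoffs of the game with \eqref{eq:xi} gives
\begin{equation}
\label{eq:compare}
|S_tg^i_t-\xi_i(S_t)|\le2Z,\qquad\forall i\in M,\ \forall t\in\dN .
\end{equation}

Take a sequence $\theta\to0$, and for each of its terms take arbitrary $\Sigma,\prob,\delta,x$ as above and an arbitrary subgame. Along a subsequence, the distributions of $m$ converge weakly to a distribution $\mu$ on $\calK$. We will show that $\mu$-almost every path is admissible.

By \eqref{eq:small}, $\sum_jz_j=1+O(\theta)$. The functions $\bar m-m_i$ and $\sum_{i\in M}m_i-\bar m$ are nondecreasing, and this is a closed condition. Hence (A1) holds $\mu$-almost surely.

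The partition $(S_t)_t$ of $(0,1]$ has mesh $O(\theta)$. By \eqref{eq:small} and \eqref{eq:compare}, the variable $f$ of Step~3 satisfies
\[
-2f=\int_\sigma^1\bigl(\xi_i(r)\,dm_i(r)+r\,dm_{i'}(r)\bigr)+O(\theta+Z).
\]
The integral is a continuous function on $\calK$. By \eqref{eq:Z} and \eqref{eq:f}, $\mu$-almost surely,
\begin{equation}
\label{eq:integrated}
\int_\sigma^1\bigl(\xi_i(r)\,dm_i(r)+r\,dm_{i'}(r)\bigr)=0,\qquad\forall i\in M,\ \forall\sigma\in(0,1).
\end{equation}
This gives (A2).

\step{Step 5: The incentive to wait.}

Let $\calA_\sigma$ be the sigma-algebra on $\calK$ generated by the increments of $m$ on $[\sigma,1]$. It represents the past at $\sigma$. We use right derivatives, so that $z_j(\sigma)$ and $\bar z(\sigma)$ are $\calA_\sigma$-measurable. Set $u_i(\sigma):=\E_\mu[\xi_i(\sigma)\mid\calA_\sigma]$. We claim that for every $i\in M$ and almost every $\sigma$,
\begin{equation}
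\label{eq:wait}
u_i(\sigma)\ge0\quad\text{$\mu$-almost surely on }\{z_i(\sigma)<\bar z(\sigma)\}.
\end{equation}

Fix $s\in(0,1)$, a continuous function $\psi\ge0$ of the increments of $m$ on $[s,1]$, and a continuous function $\varphi\ge0$ on $[0,1]$ that vanishes on $[s,1]$. Before the limit, $\psi(m)\varphi(S_t)$ is known at stage $t$, and the conditional expectation of $g^i_t$ at stage $t$ is at least $Q^i_t-\ep$. Therefore
\[
\E\sum_t\psi(m)\varphi(S_t)\,S_t^2\,(\bar p_t-p^i_t)\,(g^i_t-Q^i_t+\ep)\ge0 .
\]
By Step~1, $\sum_tS_t(\bar p_t-p^i_t)\,p^{i'}_t/\theta\le Z+4\theta^2$. So by \eqref{eq:Z} and \eqref{eq:small}, the terms with $Q^i_t$ and $\ep$ vanish in the limit. By \eqref{eq:compare},
\[
\E_\mu\Bigl[\psi\int_0^1\varphi\,\xi_i\,d(\bar m-m_i)\Bigr]\ge0 .
\]
Since $\varphi$ is arbitrary, $\E_\mu[\psi\,\xi_i(\sigma)(\bar z-z_i)(\sigma)]\ge0$ for almost every $\sigma<s$. Let $s$ range over the rationals, and $\psi$ over a countable dense family. The paths are continuous, so $\calA_\sigma=\bigvee_{s>\sigma}\calA_s$. Hence, for almost every $\sigma$, the last inequality holds for all bounded $\calA_\sigma$-measurable $\psi\ge0$. This proves \eqref{eq:wait}.

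\step{Step 6: Almost every path is admissible.}

\emph{Property (A3).} Let $\Delta:=m_1-m_2$, so that $\xi_1-\xi_2=3\Delta$. On the event $\{z_1(\sigma)>z_2(\sigma)\}\in\calA_\sigma$ we have $u_1(\sigma)\le0$ by (A2), and $u_2(\sigma)\ge0$ by \eqref{eq:wait}. The symmetric statement also holds. Therefore $\E_\mu[\Delta(\sigma)\Delta'(\sigma)]\le0$ for almost every $\sigma$. Integrating from $0$ gives $\E_\mu[\Delta(\sigma)^2]\le0$.

\emph{Property (A4).} By \eqref{eq:integrated},
\[
\xi_i(\sigma)\bigl(m_i(1)-m_i(\sigma)\bigr)=-\int_\sigma^1\Bigl(\bigl(\xi_i(r)-\xi_i(\sigma)\bigr)\,dm_i(r)+r\,dm_{i'}(r)\Bigr),
\]
and the right-hand side is $\calA_\sigma$-measurable. Hence $u_i(\sigma)=\xi_i(\sigma)$ on the event $\{m_i(\sigma)<m_i(1)\}\in\calA_\sigma$. If $i$ is recurrent, this event occurs for all small $\sigma$. Now (A4) follows from \eqref{eq:wait} and Fubini's theorem.

\emph{Property (A5).} By (A1) and (A2), $\bar z>0$ almost everywhere. Choose $\sigma_n\downarrow0$ at which \eqref{eq:wait} holds and $\bar z(\sigma_n)>0$ almost surely. If $i$ is not recurrent, then $z_i(\sigma_n)=0$, and so $u_i(\sigma_n)\ge0$, for all large $n$. The variables $\xi_i(\sigma_n)/\sigma_n$ are uniformly bounded, and $\calA_{\sigma_n}$ increases to the Borel sigma-algebra of $\calK$. Applying martingale convergence to $\sup_{n\ge k}\xi_i(\sigma_n)/\sigma_n$ for each $k$ yields
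\[
\limsup_n\xi_i(\sigma_n)/\sigma_n\ge\limsup_nu_i(\sigma_n)/\sigma_n,
\]
and (A5) follows.

\step{Step 7: Conclusion of the proof.}

By Proposition~\ref{prop:paths}, $(\xi_0(1),\xi_1(1))=(0,2)$ $\mu$-almost surely. By \eqref{eq:Z} and \eqref{eq:compare}, the payoffs $(U^0,U^1)$ in the chosen subgames tend to $(0,2)$. The choices in Step~4 were arbitrary. Hence, for all sufficiently small $\theta$, whatever $\Sigma,\prob,\delta$, and $x$ are,
\[
U^0\le\eta/4\quad\text{and}\quad U^1\ge1\qquad\text{at every history.}
\]

By \eqref{eq:small}, $Q^1\le\frac12$ when $\theta$ is small. So $W^1-Q^1\ge\frac12$, and by \eqref{eq:oneshot}, $p^1\le2\ep$ at every history. Consequently, for small $\theta$,
\[
X^0(0,p^{-0})\ge\Bigl(\eta-\frac{2\ep}\theta\Bigr)\sum_{j\ne0}p^j\ge\frac\eta2\,q(0,p^{-0}).
\]
Since $\chi^0=1$, player $0$ obtains at least $\eta/2$ by never stopping. Her gain is at least $\eta/4$, which exceeds $\ep$ when $\theta$ is small. This is the desired contradiction. \rule{0.5em}{0.5em}

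\section{Proof of Proposition~\ref{prop:paths}}
\label{sec:paths}

Fix an admissible path. In this section the word ``after'' refers to larger values of $\sigma$. The letters $c$ and $C$ denote positive constants that depend neither on the path nor on $\eta$, and that may change from line to line.

By (A3),
\[
\xi_1=\xi_2=2m_0-3m_1+4m_3-m_4,\quad \xi_3=m_0-2m_1+2m_4,\quad \xi_4=2m_0+6m_1-m_3 .
\]
By (A2), for every $i\in M$,
\begin{equation}
\label{eq:inactive}
z_i=0\text{ wherever }\xi_i>0 .
\end{equation}
Since $\xi_i\ge-3\sigma$, (A2) also gives $z_{i'}\le3z_i$. Together with (A1) this yields
\begin{equation}
\label{eq:basic}
\bar z\ge\frac1{20},\qquad \sigma\le4(m_0+2m_1+m_3+m_4),
\end{equation}
and therefore
\begin{equation}
\label{eq:sum}
\xi_1+\xi_3+\xi_4=5m_0+m_1+3m_3+m_4\ge\sigma/8 .
\end{equation}
Choose $\bar s>0$ such that, on $(0,\bar s)$, the conclusion of (A4) holds for all recurrent players, and $m_i=0$ for all other main players.

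\step{Step 1: The conclusion holds if player 1 is not recurrent.}

On $(0,\bar s)$ we have $\xi_3=m_0+2m_4$. If player 3 were recurrent, then by \eqref{eq:inactive} we would have $m_0=m_4=0$ near $0$. Then $\xi_4=-m_3\le-\sigma/4$ near $0$, contrary to (A5). So $m_3=0$ and $\xi_4=2m_0$ on $(0,\bar s)$. If player 4 were recurrent, then in the same way $m_0=0$ and $\xi_1=-m_4\le-\sigma/4$ near $0$, again contrary to (A5).

Thus $m_1,\dots,m_4$ vanish on $(0,\bar s)$, and $\xi_1,\dots,\xi_4$ are positive there. As long as they are positive they do not decrease, by \eqref{eq:inactive}. So $m_1,\dots,m_4$ vanish on $[0,1]$, and by (A2) so do $m_{1'},\dots,m_{4'}$. Then $\xi_0\ge0$, and (A2) gives $m_{0'}=0$.

\medskip
From now on assume that player 1 is recurrent. We derive a contradiction when $\eta$ is small.

\step{Step 2: $\xi_1$ is positive at points arbitrarily close to $0$.}

Suppose that $\xi_1\le0$ on $(0,s)$ for some $s\le\bar s$. We first show that player 3 is not recurrent. Assume that she is.

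Suppose that $\xi_3(r)<0$ for some $r<s$. On an interval $(r,r')\subseteq(0,s)$ where $\xi_3<0$ we have $z_3=\bar z$. By \eqref{eq:sum} we also have $\xi_4>0$, so $z_4=0$. Thus $\xi_1'\ge\bar z$ there. Being strictly increasing and nonpositive, $\xi_1$ is negative on this interval, so $z_1=\bar z$ and $\xi_3'=z_0-2\bar z<0$. Hence $\xi_3$ stays negative up to $s$, and $\xi_1(s)\ge-3r+(s-r)/20$. This is impossible when $r$ is small. So $\xi_3\ge0$ near $0$.

At almost every small $\sigma$ with $z_3>0$ we therefore have $\xi_3=\xi_3'=0$. By \eqref{eq:sum}, $z_4=0$, and so $z_0=2z_1$. In particular $z_1<\bar z$, so $\xi_1=0$ by (A4). But $\xi_1'=z_1+4z_3>0$ at such points, whereas $\xi_1'=0$ almost everywhere on $\{\xi_1=0\}$. Hence player 3 is not recurrent.

It follows that $\xi_4>0$ and $m_4=0$ on $(0,s)$. The inequality $\xi_1\le0$ now reads $2m_0\le3m_1$. By \eqref{eq:basic}, $\xi_3\le-m_1/2\le-\sigma/28$, contrary to (A5).

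\step{Step 3: Excursions.}

An \emph{excursion} is a connected component $(s,t)$ of $\{\xi_1>0\}$ with $0<s<t<\bar s$. By Step~2, \eqref{eq:inactive}, and the recurrence of player 1, there are excursions arbitrarily close to $0$.

On an excursion $z_1=0$, so $\xi_1$ can decrease only where $z_4>0$. Hence $m_4$ increases in every left neighborhood of $t$, and by \eqref{eq:inactive} and \eqref{eq:sum},
\begin{equation}
\label{eq:end}
\xi_1(t)=0,\qquad\xi_4(t)\le0,\qquad\xi_3(t)\ge t/8 .
\end{equation}
In particular, player 4 is recurrent. So is player 3, because $m_3(t)\ge6m_1(t)>0$.

We claim that $t\le Cs$. Where $\xi_4<0$ we have $\xi_4'\ge-\bar z=-z_4$, so $\xi_4\ge-m_4$ on $(0,\bar s)$. Let $r$ be the smallest point with $m_3(r)=m_3(t)$. By \eqref{eq:inactive}, $\xi_3(r)\le0$, that is, $m_0(r)+2m_4(r)\le2m_1(r)$. Therefore
\[
m_3(t)=m_3(r)\le2m_0(r)+6m_1(r)+m_4(r)\le10m_1(t).
\]
By \eqref{eq:end}, $m_0(t)\le5m_1(t)$ and $m_4(t)\le50m_1(t)$. By \eqref{eq:basic}, $t\le Cm_1(t)=Cm_1(s)\le Cs$.

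\step{Step 4: $z_0=0$ immediately after each excursion.}

This is clear if player 0 is not recurrent. If she is, then by \eqref{eq:inactive} it suffices to show that $\xi_0(t)>0$.

On $(s,t)$ we have $z_{1'}=0$, so $\xi_0'=\eta(1-z_0)\ge\eta z_4$. If $\xi_0(t)\le0$, then $\xi_0<0$ throughout $(s,t)$, since $m_4$ increases near $t$. Then $z_0=\bar z$ and $\xi_4'\ge\bar z$ on $(s,t)$. By \eqref{eq:end}, $\xi_4<0$ on $(s,t)$, so $z_4=\bar z$ and $\xi_1'\ge\bar z$ there. This contradicts $\xi_1(t)=0$.

\step{Step 5: Each excursion is followed by a preemption race.}

Let $(s,t)$ be an excursion with $Ct<\bar s$, for a sufficiently large $C$. We claim that the next excursion begins at a point $s^+$ such that
\begin{equation}
\label{eq:race}
\tfrac{17}{16}\,t\le s^+\le Ct,\qquad m_{1'}(s^+)\ge ct .
\end{equation}

Immediately after $t$ we have $z_0=z_3=0$, so $\xi_1'=-3z_1-z_4\le-\bar z$, and $\xi_1$ becomes negative. As long as $\xi_1<0<\xi_3$ we have $z_1=\bar z$ and $z_3=0$, and hence
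\[
\xi_1'\le-\bar z,\qquad\xi_3'\ge-2,\qquad\xi_4'\ge6\bar z .
\]
So this phase lasts until the first zero $r$ of $\xi_3$ after $t$, and by \eqref{eq:end}, $r\ge\frac{17}{16}t$. Since $\xi_4(t)\ge-t$, we have $\xi_4>0$ on $(5t,r)$. There $z_4=0$ and $\xi_3'\le-\bar z$. Hence $r\le Ct$.

For $\sigma\in(t,\frac{17}{16}t)$, (A2) and \eqref{eq:basic} give
\[
z_{1'}=\frac{-\xi_1\bar z}{\sigma}\ge\frac{\sigma-t}{800\,t},
\]
so $m_{1'}(r)\ge ct$.

Now consider the points from $r$ on, as long as $\xi_1<0$. Near each of them at which $\xi_3\le0$ we have $\xi_4>0$ by \eqref{eq:sum}, and hence $\xi_3'=z_0-2\bar z<0$. So $\xi_3$ is negative and decreasing, $z_3=\bar z$, $z_4=0$, and $\xi_1'\ge\bar z$. Thus $\xi_1$ returns to $0$ at a point $s^+\le Cr$. At this point $\xi_3<0<\xi_4$, so $\xi_1$ continues to increase. This proves \eqref{eq:race}, where the component of $\{\xi_1>0\}$ that begins at $s^+$ is an excursion provided it ends before $\bar s$.

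\step{Step 6: Conclusion of the proof.}

Fix an excursion $(s^*,t^*)$ with $Ct^*<\bar s$, and take any excursion to its left. Since $\xi_1(t^*)=0$, every component of $\{\xi_1>0\}$ between the two is an excursion. By Steps 3 and 5, the two are joined by a finite sequence of consecutive excursions $(s_k,t_k)$ with
\[
\tfrac{17}{16}\,t_k\le t_{k+1}\le Ct_k,\qquad m_{1'}(t_{k+1})\ge ct_k .
\]
The first excursion can be taken arbitrarily close to $0$. Hence there is a constant $c_0>0$, independent of $\eta$ and of the path, such that $m_{1'}(\sigma)\ge c_0\sigma$ for all $\sigma\le t^*$.

Take $\eta:=\min\{1,c_0/2\}$. Then $\xi_0(\sigma)\le-c_0\sigma/2$ on $(0,t^*]$. By (A5), player 0 is recurrent, and by (A4), $z_0=\bar z$ on $(0,t^*)$. But then $\xi_4'\ge\bar z$ on this interval, so $\xi_4(t^*)>0$. This contradicts \eqref{eq:end}. \rule{0.5em}{0.5em}

\section{Proof of Theorem~\ref{thm:main}}
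\label{sec:main}

Let $\calQ^*$ be the game of Theorem~\ref{thm:nonexist}. Clearly (i) implies (ii). If (iii) fails, then by Lemma~\ref{lem:tilt} the source contains all $\delta$-tilts of some law, and (ii) fails by Theorem~\ref{thm:nonexist}. By Lemma~\ref{lem:extract}, (iii) implies (iv). By Theorem~\ref{thm:exist}(a), (iv) implies (i). \rule{0.5em}{0.5em}

\section{Discussion}
\label{sec:discussion}

A lottery in a sunspot equilibrium has to keep indifferent the players who randomized before it. This is an equality constraint on its probabilities. When the set of possible laws is rich enough, the only lotteries that meet the constraint are those that do not affect these players, and in $\calQ^*$ such lotteries are of no use. This is why conditional atomlessness of each possible law is not enough.

Three questions remain open. First, Theorem~\ref{thm:main} concerns sources given by finitely many dice. For an arbitrary source, simulating lotteries is sufficient for existence, and we do not know whether it is necessary. Second, the bounds for $\SV(\delta)$ differ by a factor of $\log(1/\delta)$, which in our construction is the cost of simulating events of probability of order $\delta$. Third, the smallest number of players for which Theorem~\ref{thm:nonexist} holds is at least five, by \cite{Cardozo26}, and at most ten. We do not know its value.

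\begin{thebibliography}{99}

\bibitem{AKRS24} G. Ashkenazi-Golan, I. Krasikov, C. Rainer, and E. Solan. Absorption paths and equilibria in quitting games. \emph{Mathematical Programming}, 2024. arXiv:2012.04369.

\bibitem{BBEG18} S. Beigi, A. Bogdanov, O. Etesami, and S. Guo. Optimal deterministic extractors for generalized Santha--Vazirani sources. \emph{APPROX/RANDOM}, 2018.

\bibitem{BEG17} S. Beigi, O. Etesami, and A. Gohari. Deterministic randomness extraction from generalized and distributed Santha--Vazirani sources. \emph{SIAM Journal on Computing} 46, 2017.

\bibitem{BD07} C. Bosley and Y. Dodis. Does privacy require true randomness? \emph{Theory of Cryptography Conference}, 2007.

\bibitem{Cardozo26} M. Cardozo. Subgame perfect equilibria in finite quitting games. arXiv:2612.27767, 2026.

\bibitem{DOPS04} Y. Dodis, S. J. Ong, M. Prabhakaran, and A. Sahai. On the (im)possibility of cryptography with imperfect randomness. \emph{FOCS}, 2004.

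\bibitem{Fink64} A. M. Fink. Equilibrium in a stochastic $n$-person game. \emph{Journal of Science of the Hiroshima University, Series A-I} 28, 1964.

\bibitem{FTV97} J. Flesch, F. Thuijsman, and K. Vrieze. Cyclic Markov equilibria in stochastic games. \emph{International Journal of Game Theory} 26, 1997.

\bibitem{HL09} J. H\"orner and S. Lovo. Belief-free equilibria in games with incomplete information. \emph{Econometrica} 77, 2009.

\bibitem{RVW04} O. Reingold, S. Vadhan, and A. Wigderson. A note on extracting randomness from Santha--Vazirani sources. Manuscript, 2004.

\bibitem{SaVa86} M. Santha and U. V. Vazirani. Generating quasi-random sequences from semi-random sources. \emph{Journal of Computer and System Sciences} 33, 1986.

\bibitem{SST26} R. S. Simon, E. Solan, and G. Tomkowicz. Multiplayer stopping games with a conditionally atomless filtration. arXiv:2611.07184, 2026.

\bibitem{SS20} E. Solan and O. N. Solan. Quitting games and linear complementarity problems. \emph{Mathematics of Operations Research} 45, 2020.

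\bibitem{SV01} E. Solan and N. Vieille. Quitting games. \emph{Mathematics of Operations Research} 26, 2001.

\bibitem{VV85} U. V. Vazirani and V. V. Vazirani. Random polynomial time is equal to slightly-random polynomial time. \emph{FOCS}, 1985.

\bibitem{Yin26} Z. Yin. Approximate equilibria in multiplayer Blackwell games. arXiv:2612.40161, 2026.

\end{thebibliography}

\end{document}
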